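# Surrogate Loss Misalignment at the Optimum: Sharp Bounds for Wasserstein Robust Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le, Dao, Nguyen, and Chu showed that Wasserstein distributionally robust optimization (WDRO) with a surrogate loss can prefer a hypothesis with robust error near one to a hypothesis with robust error zero. We determine how much of this effect remains when the preferred hypothesis must minimize the WDRO risk over all measurable functions. Suppose that robust error $\alpha$ is achievable with $K$ labels, and let $\Lambda=\log(K/\alpha)$. For every finite Wasserstein exponent $p$, the best cross-entropy minimizer has worst-case robust error of order $\min\{1,\alpha\Lambda/\log\Lambda\}$, even when the training radius is tuned. For fixed $K$ we find the leading constants, and tuning gains exactly a factor $2^p$. With enough labels, every minimizer at every radius can have robust error near one while the optimum is near zero. In contrast, pointwise adversarial training with the same loss and a suitable radius has $W_p$-robust error at most $2.32\,\alpha$. We also characterize the binary margin losses for which WDRO loses only a constant factor.

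## 1 Introduction

A classifier is often trained against distributional perturbations with one loss and evaluated with another. Given an empirical law $P_N$, both stages use the WDRO risk

$$
\mathcal R_p(\theta;\rho,\ell)=\sup_{Q:\,W_p(P_N,Q)\le\rho}\mathbb E_Q[\ell_\theta(X,Y)]. \tag{1}
$$

Training minimizes (1) for a surrogate such as the cross-entropy (CE) loss. Evaluation uses the zero-one loss $\mathbb 1$ at a radius $\varepsilon$.

Le et al. (2025) prove that the two losses always order hypotheses alike only if the surrogate is a rescaled zero-one loss with label offsets. Their Theorem 2 exhibits a hypothesis with robust error near one whose surrogate risk is below that of a hypothesis with robust error zero. For CE, training would never select the former, because scaling the scores of the latter drives the CE risk to zero. We ask how far their theorem can be strengthened when the badly performing hypothesis must be an exact minimizer.

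**Surrogate losses and robust error.** For $p=\infty$ and two labels, Meunier et al. (2022) show that convex losses are inconsistent, and Frank and Niles-Weed (2023) characterize the consistent losses. Inconsistency alone does not measure how much is lost. Without an adversary, convex surrogate minimizers can fail badly within the linear class (Long and Servedio, 2010; Ben-David et al., 2012). Our hypothesis class is unrestricted.

The closest quantitative result is Theorem 1 of Gao et al. (2018), which builds on Goldenshluger et al. (2015). For binary tests with one Wasserstein ball per class, it bounds the optimal logistic risk by the binary entropy of the optimal error. The same argument bounds the robust error of a CE minimizer by about $\alpha\log_2(K/\alpha)$. We show that, for fixed $K$, this is asymptotically attained by the worst minimizer, while the best minimizer improves on it by a factor of exact order $\log\log(1/\alpha)$.

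**Duality and optimal cross-entropy.** We use Wasserstein duality (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023), which Ho-Nguyen and Wright (2023) specialize to classification error. Convex descriptions of the optimal adversarial CE risk appear in Bhagoji et al. (2021) and García Trillos and García Trillos (2025). Lemma 7 is a version of these descriptions.

**Label noise and rounding.** Sanyal et al. (2021) show that fitting mislabeled points makes their neighbors vulnerable. Our examples force this behavior on an exactly optimized robust objective. Theorem 5 combines the proportional fairness inequality (Kelly, 1997) with a random threshold of the kind used by Shmoys et al. (1997).

**Contributions.**

- For $p<\infty$, WDRO with a binary margin loss approximates the optimal robust error within a constant factor if and only if the loss is bounded or has a zero (Theorem 1).
- For CE, we find the order of the worst-case robust error uniformly in $K$ (Theorem 2). This determines the order of $\log K$ needed for the misalignment of Le et al. to occur at exact minimizers (Corollary 3).
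- For fixed $K$, we find the leading constants for the worst minimizer, the best minimizer, and the best training radius (Theorem 4).
- CE training with $p=\infty$ loses only a constant factor, even when it is evaluated at a finite exponent (Theorem 5).

**Organization.** Section 2 fixes notation. Section 3 treats finite exponents, Section 4 treats pointwise training, and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Notation

All logarithms are natural, $[K]=\{1,\dots,K\}$, and $e_k$ is the $k$th basis vector.

**Data and transport.** We follow the setting of Le et al. Inputs lie in $\mathbb R^n$ with the norm $\|\cdot\|=\|\cdot\|_r$, where $r\in[1,\infty]$. The law $P_N$ gives masses $\mu_i>0$ to finitely many points $(x_i,y_i)$, which may repeat. Transport within a label is measured by $\|\cdot\|$, and changing a label has infinite cost.

**Hypotheses and losses.** A hypothesis $\theta$ is a measurable map $x\mapsto\pi(x)$ into the probability simplex on $[K]$. Its CE loss is $-\log\pi_y(x)$. It errs at $(x,y)$ if $\pi_y(x)\le\max_{k\ne y}\pi_k(x)$, so an error implies $\pi_y(x)\le1/2$. We allow zero probabilities so that minimizers exist. Mixing with the uniform vector shows that this does not change the infimum of the CE risk.

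In Section 3.1 only, labels are $\pm1$ and hypotheses are measurable functions $f:\mathbb R^n\to\mathbb R$. The loss is $\phi(yf(x))$, and an error means $yf(x)\le0$.

**Instances and training radii.** An *instance* consists of $n$, $P_N$, and an evaluation radius $\varepsilon>0$. Write

$$\operatorname{Err}(\theta)=\mathcal R_p(\theta;\varepsilon,\mathbb 1).$$

An *$\alpha$-instance*, for $\alpha\in(0,1/2]$, is one on which some hypothesis has $\operatorname{Err}\le\alpha$. Rescaling the inputs transfers each of our examples to any prescribed $\varepsilon$.

The training radius $\rho\ge0$ may differ from $\varepsilon$. The *excess risk* of $\theta$ at radius $\rho$ is (1) minus its infimum over all hypotheses. Let $\mathcal M_p(\rho)$ be the set of CE minimizers at radius $\rho$. Finally, set

$$\Lambda=\log\frac K\alpha,\qquad B=\frac{\alpha\Lambda}{\log\Lambda}.$$

## 3 Robust Error of WDRO Minimizers

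### 3.1 Losses with a constant-factor guarantee

We first replace order preservation by a weaker requirement: minimizing the surrogate should lose at most a constant factor.

**Theorem 1 (Constant-factor losses).** *Fix $p\in[1,\infty)$ and $r\in[1,\infty]$. Let $\phi:\mathbb R\to[0,\infty)$ be nonincreasing, with $\phi(0)>0$ and $\phi(z)\to0$ as $z\to\infty$. The following are equivalent.*

- *(A) There is $C$ such that, for all $\alpha$ and all $\alpha$-instances, every minimizing sequence $(f_k)$ at radius $\varepsilon$ has $\limsup_k\operatorname{Err}(f_k)\le C\alpha$.*
- *(A′) There is $C$ such that, for all $\alpha$ and all $\alpha$-instances, some minimizing sequence at some radius $\rho\ge0$ has $\liminf_k\operatorname{Err}(f_k)\le C\alpha$.*
- *(B) The function $\phi$ is bounded or has a zero.*

Appendix A.2 gives the proof. When (B) fails, three data points on the real line suffice.

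**Example (Common margin losses).** The hinge and squared hinge losses satisfy (A) with $C=2$ and $C=4$. The logistic and exponential losses violate (A′). For the exponential loss, the construction forces robust error at least $c\alpha^{4/5}$ at every training radius, where $c>0$ depends only on $p$.

### 3.2 Cross-entropy minimizers can have high robust error

The next theorem measures the loss incurred by CE. Its lower bound also applies to approximate minimizers.

**Theorem 2 (Misalignment at the optimum).** *Fix $p\in[1,\infty)$, $r\in[1,\infty]$, and $\zeta\in(0,1)$. There is $\alpha_0>0$ such that the following hold for all $\alpha\le\alpha_0$ and all $K\ge2$.*

*(i) There is an $\alpha$-instance with $K$ labels on which every $\theta$ with excess CE risk at most $\alpha/\Lambda$, at any radius $\rho\ge0$, satisfies*
$$\operatorname{Err}(\theta)\ge(1-\zeta)\min\{1,\,2^{-p}B\}.$$

*(ii) On every $\alpha$-instance with $K$ labels, some $\theta\in\mathcal M_p(\varepsilon)$ satisfies*
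$$\operatorname{Err}(\theta)\le(1+\zeta)\,2^pB.$$

The proof is in Appendix A.3. Each training radius corresponds to a price $\lambda$ per unit of transport cost. When $\lambda$ is small, the CE adversary moves light classes onto a heavy class, and a little label noise decides the predictions at their original locations. When $\lambda$ is large, the minimizer fits outliers close to the light classes, and the zero-one adversary reaches these outliers cheaply. In our instance the two ranges cover every $\lambda$.

**Corollary 3 (Labels needed for complete misalignment).** *Fix $p\in[1,\infty)$, $r\in[1,\infty]$, and $\zeta\in(0,1/2]$. Let $K(\alpha)$ be the least $K$ for which some $\alpha$-instance has $\operatorname{Err}(\theta)\ge1-\zeta$ for all $\rho\ge0$ and all $\theta\in\mathcal M_p(\rho)$. As $\alpha\to0$,*
$$\log K(\alpha)=\Theta\big(\alpha^{-1}\log(1/\alpha)\big).$$

Indeed, Theorem 2 shows that $B\ge2^p$ is sufficient and $B\ge2^{-p}/3$ is necessary. Both thresholds occur at $\Lambda=\Theta(\alpha^{-1}\log(1/\alpha))$, and $\log K=\Lambda-\log(1/\alpha)$.

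### 3.3 Sharp constants for a fixed number of labels

CE minimizers need not be unique. The following theorem separates the effect of choosing a minimizer from that of choosing a radius.

**Theorem 4 (Sharp constants).** *Fix $p\in[1,\infty)$, $r\in[1,\infty]$, and $K\ge2$. With the outer suprema taken over $\alpha$-instances, as $\alpha\to0$,*

$$
\begin{aligned}
\text{(a)}\quad&\sup\ \sup_{\theta\in\mathcal M_p(\varepsilon)}\operatorname{Err}(\theta)\ \sim\ \frac{\alpha\log(1/\alpha)}{\log2},\\
\text{(b)}\quad&\sup\ \inf_{\theta\in\mathcal M_p(\varepsilon)}\operatorname{Err}(\theta)\ \sim\ \frac{\alpha\log(1/\alpha)}{\log\log(1/\alpha)},\\
\text{(c)}\quad&\sup\ \inf_{\rho\ge0}\ \inf_{\theta\in\mathcal M_p(\rho)}\operatorname{Err}(\theta)\ \sim\ 2^{-p}\,\frac{\alpha\log(1/\alpha)}{\log\log(1/\alpha)}.
\end{aligned}
$$

Appendix A.4 contains the proof. The lower bounds in (a) and (b) use four points on the real line, and a constant classifier has robust error at most $\alpha$ on that instance.

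## 4 Pointwise Adversarial Training

Training with $p=\infty$ is standard adversarial training (Madry et al., 2018). The misalignment theorems of Le et al. hold for every exponent, but at the optimum this exponent behaves differently.

**Theorem 5 (Constant factors for pointwise training).** *The following hold for all $K$ and $r$.*

*(i) For every $\rho\ge0$, every $\theta\in\mathcal M_\infty(\rho)$ satisfies*
$$\mathcal R_\infty(\theta;\rho,\mathbb 1)\le2\inf_{\theta'}\mathcal R_\infty(\theta';\rho,\mathbb 1).$$

*(ii) Fix $p<\infty$. On every $\alpha$-instance there is $\rho>0$ such that every $\theta\in\mathcal M_\infty(\rho)$ satisfies*
$$\mathcal R_p(\theta;\varepsilon,\mathbb 1)\le\frac{2\alpha}{1-e^{-2}}<2.32\,\alpha.$$

The proof is in Appendix A.5. Part (i) rules out an analogue of Corollary 3 at $p=\infty$. On the instances of Corollary 3, CE training against the $W_p$ adversary gives $W_p$-robust error near one at every radius. By part (ii), CE training against the pointwise adversary gives $W_p$-robust error near zero at a suitable radius.

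## 5 Conclusion

For CE, the nearly complete misalignment found by Le et al. extends to exact minimizers precisely when the exponent is finite and the number of labels is sufficiently large. With a fixed number of labels, a finite exponent still costs an unbounded factor, whose leading term we have determined.

These are worst-case statements and do not predict the size of the effect on image benchmarks. When $K$ grows, the constants in Theorem 2 differ by a factor $4^p$. We also do not claim that the constant in Theorem 5(ii), or the exponent $4/5$ in the example, is optimal.

## Appendix A. Proofs

### A.1 Duality and auxiliary lemmas

Let $p<\infty$ and $c_i(x)=\|x-x_i\|^p$. We include the short proof of duality for finitely supported laws.

**Lemma 6.** *For measurable $g$ with values in $[0,\infty]$ and $\rho>0$,*
$$
\sup_{W_p(P_N,Q)\le\rho}\mathbb E_Q\,g=\min_{\lambda\ge0}\Big\{\lambda\rho^p+\sum_i\mu_i\sup_x\big[g(x,y_i)-\lambda c_i(x)\big]\Big\}. \tag{2}
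$$

*Proof.* Integration against couplings gives "$\le$". Suppose the left side is finite. Let $V(b)$ be the supremum of $\sum_i\mu_i\int g(\cdot,y_i)\,dQ_i$ over finitely supported laws $Q_i$ with $\sum_i\mu_i\int c_i\,dQ_i\le b$. This function is nonnegative, nondecreasing, and concave. It is finite at $\rho^p$, hence everywhere, so it has a supergradient $\lambda\ge0$ at $\rho^p$. For any points $x_i'$,
$$\sum_i\mu_i g(x_i',y_i)\le V(\rho^p)+\lambda\Big(\sum_i\mu_ic_i(x_i')-\rho^p\Big).$$
Rearranging and taking suprema gives "$\ge$". ∎

On an $\alpha$-instance, take a hypothesis with $\operatorname{Err}\le\alpha$ and let $h(x)$ be its first maximizing label. Lemma 6 gives $\kappa,w_i\ge0$ such that

$$
\mathbb 1[h(x)\ne y_i]\le w_i+\kappa c_i(x)\quad\text{for all }i,x,\qquad \kappa\varepsilon^p+\sum_i\mu_iw_i\le\alpha. \tag{3}
$$

For lower bounds, suppose that data points of total mass $m$ each have an error of $\theta$, for their own label, within distance $t$. Moving mass to these errors gives

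$$\operatorname{Err}(\theta)\ge\min\{m,(\varepsilon/t)^p\}. \tag{4}$$

For $\lambda\ge0$ and *potentials* $q\in[0,1]^N$, define

$$L_k(x)=\max_{i:\,y_i=k}q_ie^{-\lambda c_i(x)},\qquad\Phi(q)=-\sum_i\mu_i\log q_i,$$

where an empty maximum is zero. Call $(\lambda,q)$ *feasible* if $\sum_kL_k\le1$ everywhere. A hypothesis *covers* $(\lambda,q)$ if $\pi_k\ge L_k$ for all $k$. A pair is feasible exactly when some hypothesis covers it.

**Lemma 7.** *For $\rho>0$, the CE risk of $\theta$ is the minimum of $\lambda\rho^p+\Phi(q)$ over the pairs that $\theta$ covers. This objective attains its minimum over all feasible pairs, and $\mathcal M_p(\rho)$ consists of the hypotheses that cover an optimal pair.*

*Proof.* For CE, the inner supremum in (2) is $-\log\inf_x\pi_{y_i}(x)e^{\lambda c_i(x)}$. This proves the first statement. The feasible pairs form a closed set containing $\lambda=0$, $q\equiv1/K$. The objective is lower semicontinuous with bounded sublevel sets, so its minimum is attained. The description of $\mathcal M_p(\rho)$ follows. ∎

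**Lemma 8.** *On an $\alpha$-instance, every optimal pair at radius $\varepsilon$ satisfies*
$$\lambda\varepsilon^p+\Phi(q)\le\alpha(\Lambda+2),\qquad\sum_i\mu_i(1-q_i)\le2\alpha.$$

*Proof.* The hypothesis $\pi_k=(1-\alpha)\mathbb 1[h=k]+\alpha/K$ has loss at most $2\alpha+\Lambda\mathbb 1[h(x)\ne y]$. Together with (3), this gives the first bound.

Let $\pi$ cover $(\lambda,q)$. For $s\in(0,1)$, define $\pi^s_k\propto\pi_ke^{s\mathbb 1[h=k]}$. The loss at $(x,y)$ changes by
$$\log\big(1+(e^s-1)\pi_{h(x)}\big)-s\mathbb 1[h(x)=y]\le-s(1-\pi_y)+2s\mathbb 1[h(x)\ne y]+s^2,$$
where we used $e^s-1\le s+s^2$.

The map $\ell\mapsto\ell-s(1-e^{-\ell})$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Also $-\log\pi_{y_i}\le-\log q_i+\lambda c_i$. Using (3), we obtain
$$-\log\pi^s_{y_i}(x)\le-\log q_i-s(1-q_i)+2sw_i+s^2+(\lambda+2s\kappa)c_i(x).$$
By (2) and optimality, $0\le-s\sum_i\mu_i(1-q_i)+2s\alpha+s^2$. Divide by $s$ and let $s\downarrow0$. ∎

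**Lemma 9.** *Fix $A>0$. On an $\alpha$-instance, let $(\lambda,q)$ be feasible, with all $q_i>0$ and $\sum_i\mu_i(1-q_i)\le A\alpha$. As $\alpha\to0$, some covering hypothesis satisfies*
$$\operatorname{Err}(\theta)\le(C+o(1))\frac{\lambda\varepsilon^p}{\log\Lambda}+o(B).$$
*One can take $C=2^p$ uniformly in $K$, and $C=1$ for fixed $K$. The remainders are uniform over instances.*

*Proof.* Put $\nu=(\log\Lambda)^2/\Lambda$, which is at most $1/2$ for small $\alpha$. Call $i$ *confident* if $q_i\ge1-\nu$. The other indices have mass at most $A\alpha/\nu=o(B)$.

Fix a confident $i$ and an input $x$, and put $s=\lambda c_i(x)$. Suppose that $L_k(x)\ge e^{-b}$ for some $k\ne y_i$, with the maximum attained at index $j$. Set $u=-\log q_j$ and $s'=\lambda c_j(x)$, so that $u+s'\le b$. Feasibility at $x_i$ gives $q_je^{-\lambda\|x_i-x_j\|^p}\le\nu$. Hence

$$\log(1/\nu)\le u+\big(s^{1/p}+(s')^{1/p}\big)^p\le\big(s^{1/p}+b^{1/p}\big)^p. \tag{5}$$

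The last step holds because $z\mapsto(s^{1/p}+z^{1/p})^p$ has derivative at least one.

*Case 1: arbitrary $K$.* Take $\pi_k=L_k/\sum_lL_l$. An error at $(x,y_i)$ gives $L_k(x)\ge L_{y_i}(x)\ge e^{-s}/2$ for some $k\ne y_i$. Inequality (5) with $b=s+\log2$ yields
$$s\ge S:=2^{-p}\log(1/\nu)-\log2\sim2^{-p}\log\Lambda.$$
The error indicator is therefore at most $\mathbb 1[i\text{ not confident}]+\lambda c_i(x)/S$. Apply (2).

*Case 2: fixed $K$.* Take $\pi_k(x)=L_k(x)$ for $k\ne h(x)$, and give the remaining probability to $h(x)$. An error at $(x,y_i)$ with $h(x)=y_i$ implies $\sum_{k\ne y_i}L_k(x)\ge1/2$. Thus (5) holds with $b=\log(2K)$, which gives $s\ge(1-o(1))\log\Lambda$. Conclude as in Case 1. Errors with $h(x)\ne y_i$ add at most $\alpha=o(B)$, by (3). ∎

### A.2 Proof of Theorem 1

**Part 1: (B) ⇒ (A) ⇒ (A′).** For $z\ge0$, the hypothesis $zh$ has surrogate risk at most $\phi(z)+\alpha\phi(-z)$ at radius $\varepsilon$. The optimal risk is thus at most $\alpha\sup\phi$ if $\phi$ is bounded, and at most $\alpha\phi(-z_0)$ if $\phi(z_0)=0$. Every error has loss at least $\phi(0)$, which proves (A). Statement (A′) follows at once.

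**Part 2: failure of (B) implies failure of (A′).** Now $\phi$ is positive and unbounded. Normalize $\phi(0)=1$ and fix $\nu\in(0,1)$. Choose $z>0$ with $\phi(z)\le\nu/4$, and put
$$M=\phi(-z),\qquad t=\nu^{1/p}/2,\qquad\lambda_0=M(2/t)^p.$$
Choose $z_1$ with $\phi(-z_1)\ge M+\lambda_0$. Since $\psi(m):=\inf_a\{\phi(a)+m\phi(-a)\}$ tends to zero with $m$, we can fix $m\in(0,1/4]$ such that

$$2(\psi(m)+m)<\phi(z_1). \tag{6}$$

Take three points on the line: a *hub* $(0,+1)$, a *leaf* $(1,-1)$, and an *outlier* $(o,+1)$ with $o=1+t$. Their masses are $1-m-\nu m$, $m$, and $\nu m$. Set $\varepsilon^p=mt^p$. A threshold at $1/2$ has robust error at most $\nu m+(2\varepsilon)^p=2\nu m=:\alpha$.

We claim that $f(o)\ge0$ whenever $f$ has excess risk at most $\nu m/4$ at some radius. By (4), this gives $\operatorname{Err}(f)\ge m=\alpha/(2\nu)$. Since $\nu$ is arbitrary, (A′) then fails.

Suppose that $f(o)<0$. If $\rho=0$, changing $f(o)$ to $z$ lowers the risk by at least $3\nu m/4$, a contradiction. If $\rho>0$, let $\lambda$ attain (2) for $f$, and write
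$$u_i(f)=\sup_x[\phi(y_if(x))-\lambda c_i(x)]\ge0.$$
No hypothesis lowers $\sum_i\mu_iu_i$ by more than $\nu m/4$, and $u_{\rm out}(f)\ge1$. In both cases below we construct $f'\ge f$, so $u_{\rm hub}$ does not increase.

*Case 1: $\lambda\le\lambda_0$.* Comparison with constant hypotheses gives $\phi(f(0))\le u_{\rm hub}(f)\le2(\psi(m)+m)$. By (6), $f(0)>z_1$. Hence $u_{\rm leaf}(f)\ge\phi(-z_1)-\lambda_0\ge M$. The function $f'=\max\{f,z\}$ therefore does not increase $u_{\rm leaf}$, and it has $u_{\rm out}(f')\le\nu/4$.

*Case 2: $\lambda>\lambda_0$.* Put $f'=\max\{f,z\}$ on $I=[o-t/2,o+t/2]$ and $f'=\max\{f,-z\}$ elsewhere. We have $\lambda c_{\rm leaf}\ge M$ on $I$ and $\lambda c_{\rm out}\ge M$ off $I$. Consequently $u_{\rm out}(f')\le\nu/4$ and $u_{\rm leaf}(f')\le u_{\rm leaf}(f)+\nu/4$.

In either case $\sum_i\mu_iu_i$ falls by at least $\nu m/2$, a contradiction. ∎

For $\phi(a)=e^{-a}$, take $M=4/\nu$ and $e^{z_1}=M+\lambda_0=O(\nu^{-2})$. Since $\psi(m)=2\sqrt m$, condition (6) allows $m=c\nu^4$. Then $\alpha=2c\nu^5$, which gives the exponent $4/5$ in the example.

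### A.3 Proof of Theorem 2

Part (ii) follows from Lemmas 7, 8, and 9. For part (i), fix $\gamma\in(0,1/10)$ and set

$$
\lambda_0=(1-\gamma)\Lambda,\qquad t^p=\frac{(1+\gamma)\log\Lambda}{\lambda_0},\qquad\beta=\frac{\alpha}{\log\Lambda},\qquad\tau=\frac1{\Lambda(\log\Lambda)^2}. \tag{7}
$$

All estimates below hold for $\Lambda$ large in terms of $p,r,\gamma$. Since $\Lambda\ge\log(2/\alpha)$, they are uniform in $K$ as $\alpha\to0$.

**Setup.** Work in $\mathbb R^K$. For $j=2,\dots,K$, let $v_j=e_j$ if $r<\infty$, and let $v_j=2e_j-\sum_{l\ge2}e_l$ if $r=\infty$. These unit vectors have two properties, with constants $c>0$ and $b\ge0$ depending only on $r$.

- (G1) Distinct vectors are at distance at least $1+c$.
- (G2) For $s\in(0,1)$, a closed ball of radius $1-s$ contains at most $2s^{-b}$ of them.

For $r=\infty$, both hold because the mutual distances equal $2$. For $r<\infty$, the mutual distances equal $2^{1/r}$. If a ball of radius $1-s$ contains $J$ of the vectors, then $J$ coordinates of its center are at least $s$. This forces $(J-1)s^r\le1$, so (G2) holds with $b=r$.

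Let $m=\min\{1-3\gamma,\alpha\Lambda\}$. The data are as follows, for $j\ge2$ and $k\in[K]$.

| Point | Input | Label | Mass |
|---|---|---|---|
| hub | $0$ | $1$ | $1-m-\gamma\alpha-\beta$ |
| leaf $j$ | $v_j$ | $j$ | $m/(K-1)$ |
| noise $(j,k)$ | $v_j$ | $k$ | $\gamma\alpha\eta_k/(K-1)$ |
| outlier $j$ | $o_j=v_j+te_1$ | $1$ | $\beta/(K-1)$ |

Here $\eta=(\eta_1,\dots,\eta_K)$ lists the masses of the hub and the leaves, normalized to sum to one. Thus

$$\eta_1\ge\gamma,\qquad\eta_k\le4\alpha\Lambda/K=4\Lambda e^{-\Lambda}\quad(k\ge2). \tag{8}$$

Set $(2\varepsilon)^p=(1-2\gamma)\alpha$. Consider the classifier that predicts $j$ on the open ball of radius $1/2$ about $v_j$, and $1$ elsewhere. Its robust error is at most $\gamma\alpha+\beta+(2\varepsilon)^p\le\alpha$, so we have an $\alpha$-instance.

Let $\theta$ have excess risk at most $\alpha/\Lambda$ at radius $\rho$. We will show that

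$$\text{for all but an $o(1)$ fraction of the indices $j$, $\theta$ errs at $(v_j,j)$ or at $(o_j,j)$.} \tag{9}$$

If $\rho=0$, each outlier with $\pi_1(o_j)\le1/2$ contributes at least $\beta\log2/(K-1)$ to the excess risk. Since $\alpha/\Lambda=o(\beta)$, (9) follows.

If $\rho>0$, Lemma 7 shows that $\theta$ covers a pair $(\lambda,q)$ such that

$$\Phi(q')-\Phi(q)\ge-\alpha/\Lambda\qquad\text{whenever $(\lambda,q')$ is feasible.} \tag{10}$$

**Case 1: $\lambda\le\lambda_0$.** Put $s=\Lambda^{-3}$ and $\sigma=p\Lambda^{-2}$, so that $\lambda ps\le\sigma\le1$. Define
$$q'_{\rm hub}=\eta_1,\qquad q'_{{\rm leaf}\,j}=\eta_je^{\lambda-\sigma},\qquad q'_{{\rm noise}\,(j,k)}=\eta_ke^{-\sigma},\qquad q'_{{\rm out}\,j}=\eta_1e^{-\sigma}.$$
These lie in $[0,1]$ by (8). Write $L'_k$ for the corresponding functions $L_k$.

*Feasibility.* We always have $L'_1\le\eta_1$. If $k\ge2$ and $\|x-v_k\|>1-s$, then $\lambda(1-\|x-v_k\|^p)\le\sigma$, and so $L'_k(x)\le\eta_k$. If this holds for all $k\ge2$, the constraint at $x$ is satisfied.

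Otherwise $\|x\|\ge s$. Since $\lambda s^p\le\sigma\le1$,
$$L'_1(x)\le\eta_1e^{-\lambda s^p}\le\eta_1-\tfrac12\gamma\lambda\Lambda^{-3p}.$$
By (G2), at most $2\Lambda^{3b}$ labels $k\ge2$ have $L'_k(x)>\eta_k$. By (8), each exceeds $\eta_k$ by at most
$$\eta_k(e^\lambda-1)\le\eta_k\lambda e^\lambda\le4\lambda\Lambda e^{-\gamma\Lambda}.$$
For large $\Lambda$, the total excess is at most $\frac12\gamma\lambda\Lambda^{-3p}$. Hence $(\lambda,q')$ is feasible.

*Comparison.* Feasibility of $q$ at the origin gives $q_{\rm hub}+\sum_jq_{{\rm leaf}\,j}e^{-\lambda}\le1$. By Gibbs' inequality, the hub and the leaves together contribute at most $m\sigma\le p\alpha/\Lambda$ to $\Phi(q')-\Phi(q)$. The outliers contribute at most $\beta(\sigma+\log(1/\gamma))$. Since $q_{{\rm noise}\,(j,k)}\le\pi_k(v_j)$, the noise points contribute at most
$$\gamma\alpha\Big(\sigma-\frac1{K-1}\sum_j\mathrm{KL}\big(\eta\,\|\,\pi(v_j)\big)\Big).$$
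By (10), the average of these Kullback–Leibler divergences is $o(1)$.

If $\theta$ is correct at $(v_j,j)$, then $\pi_j(v_j)>\pi_1(v_j)$. The Hellinger bound and (8) then give
$$\mathrm{KL}\big(\eta\,\|\,\pi(v_j)\big)\ge\sum_{k\in\{1,j\}}\Big(\sqrt{\eta_k}-\sqrt{\pi_k(v_j)}\Big)^2\ge\tfrac12\big(\sqrt{\eta_1}-\sqrt{\eta_j}\big)^2\ge\gamma/8.$$
This can hold for only an $o(1)$ fraction of the indices, which proves (9).

**Case 2: $\lambda>\lambda_0$.** Let $T=\{j:q_{{\rm out}\,j}\le1/2\}$. Obtain $q'$ from $q$ by raising $q_{{\rm out}\,j}$ to $3/4$ for $j\in T$ and multiplying all potentials with labels $k\ge2$ by $1-\tau$.

*Feasibility.* Put
$$U=\sum_{k\ge2}L_k,\qquad\varphi(x)=\tfrac34\max_{j\in T}e^{-\lambda\|x-o_j\|^p}.$$
Since $L'_1=\max\{L_1,\varphi\}$, it suffices to prove $(1-\tau)U+\varphi\le1$. This is immediate where $\varphi\le\tau$.

If $\varphi(x)>\tau$, then for some $j$,
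$$\|x-o_j\|^p\le\frac{\log(1/\tau)}{\lambda_0}\le\frac{1+\gamma/2}{1+\gamma}\,t^p.$$
Thus $c't\le\|x-v_j\|\le2t$ for a constant $c'=c'(\gamma,p)>0$. Since $t\to0$, (G1) gives $\|x-v_l\|\ge1+c/2$ for $l\ne j$.

Every data point with label $k\ge2$ lies at some $v_l$. We compare the term for a point at $v_j$ with its value at $v_j$, and every other term with its value at the origin. This gives
$$U(x)\le e^{-\lambda_0(c't)^p}\,U(v_j)+e^{-\lambda_0c/2}\,U(0)=o(1).$$
In particular $U(x)\le1/4$. Since $\varphi\le3/4$, feasibility follows.

*Comparison.* The labels $k\ge2$ have total mass at most $2\alpha\Lambda$. By (10),
$$\frac{|T|}{K-1}\,\beta\log\tfrac32\le4\alpha\Lambda\tau+\frac\alpha\Lambda=o(\beta).$$
For $j\notin T$ we have $\pi_1(o_j)>1/2$, so $\theta$ errs at $(o_j,j)$. This proves (9).

**Conclusion.** By (4) and (9),
$$\operatorname{Err}(\theta)\ge\min\Big\{(1-o(1))m,\ \frac{(1-2\gamma)(1-\gamma)}{1+\gamma}\,2^{-p}B\Big\}.$$
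Since $m\ge(1-3\gamma)\min\{1,2^{-p}B\}$, choosing $\gamma$ small in terms of $\zeta$ proves part (i). ∎

### A.4 Proof of Theorem 4

Here $K$ is fixed, so $\Lambda\sim\log(1/\alpha)$ and $B\to0$. Every error has CE loss at least $\log2$, so Lemma 8 gives the upper bound in (a). Lemmas 8 and 9 give the upper bound in (b). Theorem 2(i) gives the lower bound in (c).

For the remaining bounds, fix $\gamma\in(0,1/10)$. In each part we let $\alpha\to0$ first and then $\gamma\to0$.

**Part 1: lower bounds in (a) and (b).** Use the parameters (7), and put $\beta_1=(1-\gamma)\alpha$ and $\varepsilon^p=(1-\gamma)\beta_1$. Take the following points on the line.

| Index | Input | Label | Mass |
|---|---|---|---|
| 1 | $0$ | $1$ | $1-\beta_1-\alpha\Lambda-\beta$ |
| 2 | $1$ | $2$ | $\beta_1$ |
| 3 | $4$ | $1$ | $\alpha\Lambda$ |
| 4 | $4+t$ | $2$ | $\beta$ |

Always predicting label $1$ has robust error $\beta_1+\beta\le\alpha$.

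As only two labels occur, feasibility can be checked separately for each pair $i,j$ with different labels. The constraint for such a pair holds if, for some $a\in(0,1)$,

$$q_i\le1-a,\qquad q_j\le\tfrac34,\qquad\lambda^{1/p}|x_i-x_j|\ge\big(\log\tfrac1a\big)^{1/p}+(\log4)^{1/p}. \tag{11}$$

Indeed, every $x$ then satisfies $e^{-\lambda c_j(x)}\le a$ or $e^{-\lambda c_i(x)}\le1/4$.

*The optimal multiplier.* Let
$$\lambda'=\big(\Lambda^{1/p}+(\log4)^{1/p}\big)^p\sim\Lambda,\qquad q'=(1-\alpha,\ \tfrac34,\ 1-\tau,\ \tfrac34).$$
This pair is feasible by (11). For points 3 and 4, we use $\lambda't^p\ge(1+\gamma)\log\Lambda$ and $\log(1/\tau)\sim\log\Lambda$. The other pairs are at distance at least one, and $\tau\ge\alpha$. Since $\Phi(q')=O(\alpha)$, the optimal risk is at most $(1-\gamma+o(1))\beta_1\Lambda$.

Let $(\lambda,q)$ be any optimal pair. Feasibility at the origin gives $q_1+q_2e^{-\lambda}\le1$. As $\mu_1\ge1/2$, Gibbs' inequality yields $\Phi(q)\ge\beta_1(\log\frac1{2\alpha}-\lambda)$. Therefore
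$$\lambda\varepsilon^p+\Phi(q)\ge\beta_1\big(\Lambda-\gamma\lambda-O(1)\big).$$
Comparing the two bounds gives $\lambda\ge(1-o(1))\Lambda\ge\lambda_0$.

*Every minimizer fits point 4.* Suppose that $q_4\le1/2$. Multiply $q_1$ by $1-\alpha^2$, multiply $q_3$ by $1-\tau$, and raise $q_4$ to $3/4$. Since $\lambda\ge\lambda_0$, (11) verifies both constraints involving point 4. The other constraints only become weaker. The change in $\Phi$ is at most
$$2\alpha^2+2\alpha\Lambda\tau-\beta\log\tfrac32<0,$$
which contradicts optimality.

Every minimizer thus has $\pi_2(4+t)>1/2$. Applying (4) to point 3 gives
$$\operatorname{Err}(\theta)\ge\frac{(1-\gamma)^3}{1+\gamma}B,$$
which proves the lower bound in (b).

*A worse minimizer.* The hypothesis $\pi_1=L_1$, $\pi_2=1-L_1$ covers $(\lambda,q)$. At $x=-(\log2/\lambda_0)^{1/p}$ it has $\pi_1(x)\le1/2$, so it errs for label $1$. Applying (4) to point 1 gives $\operatorname{Err}\ge(1-\gamma)^3\alpha\Lambda/\log2$. This proves the lower bound in (a).

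**Part 2: upper bound in (c).** Take any $\alpha$-instance, with $h,\kappa,w$ as in (3). Call $i$ *deep* if $w_i<\gamma$. The other indices have mass at most $\alpha/\gamma$.

Put $d^p=(1-\gamma)\varepsilon^p/\alpha$. Since $\kappa d^p\le1-\gamma$, (3) shows that $h=y_i$ within distance $d$ of a deep point $x_i$. Deep points with different labels are therefore at least $2d$ apart.

Define $\lambda$ by $\lambda(2d)^p=(1+\gamma)\Lambda$. Set $q_i'=1-\alpha$ for deep $i$ and $q'_i=0$ otherwise. We check feasibility at $x$.

If every deep $i$ has $\lambda c_i(x)\ge\log K$, each label contributes at most $1/K$. Otherwise some deep $i$ has $\lambda c_i(x)<\log K$. For small $\alpha$, every deep $j$ with a different label then satisfies
$$\lambda c_j(x)\ge\Big(((1+\gamma)\Lambda)^{1/p}-(\log K)^{1/p}\Big)^p\ge\Lambda.$$
The sum over labels is at most $1-\alpha+Ke^{-\Lambda}=1$.

Let $q$ minimize $\Phi$ among the potentials feasible at this $\lambda$. They form a compact convex set, and differentiating toward $q'$ gives $\sum_i\mu_iq'_i/q_i\le1$. Using $1-q_i\le1/q_i-1$ on the deep indices, we get
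$$\sum_i\mu_i(1-q_i)\le\frac\alpha\gamma+\frac1{1-\alpha}-\Big(1-\frac\alpha\gamma\Big)\le\frac{4\alpha}\gamma.$$
Lemma 9 now provides a hypothesis $\theta$ covering $(\lambda,q)$ with
$$\operatorname{Err}(\theta)\le\Big(\frac{1+\gamma}{1-\gamma}+o(1)\Big)2^{-p}B.$$

It remains to find a radius at which $\theta$ is a minimizer. Let $\Phi^*(\lambda')$ be the least feasible value of $\Phi$ at $\lambda'$. In the variables $\lambda'$ and $-\log q_i$, the constraints are jointly convex and the objective is linear. Hence $\Phi^*$ is convex, and it is also finite and nonincreasing. Choose $\rho\ge0$ so that $-\rho^p$ is a subgradient at $\lambda$.

If $\rho>0$, then $(\lambda,q)$ is optimal at radius $\rho$, and Lemma 7 gives $\theta\in\mathcal M_p(\rho)$.

If $\rho=0$, then $\Phi(q)=\inf\Phi^*$. For any hypothesis $\pi'$ and $a\in(0,1)$, the potentials $(1-a)\pi'_{y_i}(x_i)$ are feasible for all sufficiently large $\lambda'$. This is because the data at the input nearest to $x$ contribute at most $1-a$, while all other contributions tend to zero uniformly. Thus $\Phi(q)$ is at most the optimal empirical CE risk. The empirical risk of $\theta$ is at most $\Phi(q)$, so $\theta\in\mathcal M_p(0)$. ∎

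### A.5 Proof of Theorem 5

At $p=\infty$, the risk is the weighted sum of the suprema of the loss over the closed $\rho$-balls about the data. The CE risk is therefore $\Phi(q)$, where
$$q_i=\inf_{\|x-x_i\|\le\rho}\pi_{y_i}(x).$$
Minimizers exist by the argument of Lemma 7, with $e^{-\lambda c_i}$ replaced by the indicator of the $i$th ball. Fix a minimizer $\pi$. All its $q_i$ are positive.

**Part (i).** Let $h$ be any measurable classifier, and let $S$ be the set of $i$ such that $h=y_i$ throughout the $i$th ball. On that ball, the mixture $(1-s)\pi+se_{h(x)}$ gives label $y_i$ probability at least $(1-s)q_i+s\mathbb 1[i\in S]$. Letting $s\downarrow0$, optimality gives
$$\sum_{i\in S}\mu_i/q_i\le1.$$
Every term is at least $\mu_i$, and at least $2\mu_i$ when $q_i\le1/2$. The indices in $S$ with $q_i\le1/2$ thus have mass at most $\sum_{i\notin S}\mu_i$. Consequently

$$\sum_{i:\,q_i\le1/2}\mu_i\le2\sum_{i\notin S}\mu_i. \tag{12}$$

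If $q_i>1/2$, the $i$th ball contains no error. Taking the infimum over $h$ proves (i).

**Part (ii).** Take $h,\kappa,w$ from (3). The error indicator of a minimizer at $(x,y_i)$ is at most $\mathbb 1[q_i\le1/2]+c_i(x)/\rho^p$. By (3), $i\notin S$ implies $w_i+\kappa\rho^p\ge1$. Hence (2) and (12) show that every $\theta\in\mathcal M_\infty(\rho)$ satisfies

$$\operatorname{Err}(\theta)\le2\sum_i\mu_i\,\mathbb 1[w_i+\kappa\rho^p\ge1]+(\varepsilon/\rho)^p. \tag{13}$$

If $\kappa=0$, the first term is at most $2\alpha$, and any sufficiently large $\rho$ works.

If $\kappa>0$, draw $\kappa\rho^p$ uniformly from $[e^{-2},1]$. The expectation of the right side of (13) is at most
$$\frac{2\sum_i\mu_iw_i}{1-e^{-2}}+\frac{\kappa\varepsilon^p}{1-e^{-2}}\int_{e^{-2}}^1\frac{du}u\le\frac{2\alpha}{1-e^{-2}}.$$
Some radius therefore satisfies the claimed bound. ∎
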